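# Deriving Real Scores from Convexity: A Characterization of Ranking Models with Concave Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

A statistical model for ranking attaches parameters to items and predicts how any finite set of items will be ordered. Two properties are commonly wanted. The order induced on a subset should not depend on which other items are present, and the log-likelihood should be concave. We determine all models that have both.

We allow parameters of any finite dimension, and assume no latent utilities, independence or continuity. Apart from a degenerate noiseless case, the two properties hold exactly when the model reduces each parameter vector to one linear score, adds i.i.d. log-concave noise, and sorts. Sufficiency is a classical consequence of Prékopa's theorem. We prove necessity. It follows that models with correlated utilities or free variances cannot be made concave by changing or enlarging the parameter space.

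The result also explains a tradeoff in Ailon's comparison of Plackett-Luce, which is concave but treats winners and losers differently, with QuickSort, which is symmetric but harder to fit. Every model with our two properties and logistic pair probabilities is asymmetric, already on three items, by a factor exponential in the score gap.

## 1 Introduction

The Plackett-Luce model [9, 12] is widely used for learning from ranked lists. Its pair probabilities are logistic in a score difference, its predictions on different sets agree with each other, and fitting it is a convex problem. It is also asymmetric: reversing the ranking is not the same as negating the scores.

Ailon [1] derived a global score from local axioms on comparisons, and used QuickSort to build a symmetric model with the same pair probabilities. He noted that fitting this model to full rankings appears difficult. This leaves open whether a better construction would give symmetry and concavity together. Behind that lies a more basic question: *which ranking models have a concave log-likelihood?*

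We answer the second question for models that are *stable*, meaning that Ailon's requirement of context independence holds for all subsets as well as for pairs. Each item $v$ has a parameter $\theta(v)$ in an open convex subset of $\mathbb R^d$. Theorem 4.1 says that a stable model with concave log-likelihood either ranks by a linear score without noise, or sorts the items by

$$\langle w,\theta(v)\rangle+\varepsilon_v ,$$

where the $\varepsilon_v$ are i.i.d. with a log-concave density. The one-dimensional score, the independence of the noise, its additivity and its common distribution are usually separate modeling assumptions. Here all four are conclusions. The first question then has a negative answer for stable models (Theorem 5.1).

The proof has two parts. Under a Gaussian prior, concavity makes the parameters of a long list concentrate when they are read in rank order. This excludes any randomness shared between items. Next, the likelihood is constant when all items have the same parameter. Concavity turns this fact into an autonomous differential equation for the item distributions, and its admissible solutions are location families.

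## 2 Concavity in Context

Throughout, $\Theta\subseteq\mathbb R^d$ is nonempty, open and convex, and $\sigma(x)=1/(1+e^{-x})$. Log-concave functions may take the value zero.

**Definition 2.1** *A ranking family on $\Theta$ is a sequence of functions $P_n:\Theta^n\to[0,1]$, $n\ge1$, such that $\sum_{\pi\in S_n}P_n(\theta_{\pi(1)},\dots,\theta_{\pi(n)})=1$ for all $\theta_1,\dots,\theta_n$.*

We read $P_n(\theta_1,\dots,\theta_n)$ as the probability that $n$ distinct items with these parameters appear in the listed order, best first. An assignment $\theta:U\to\Theta$ gives a ranking model for a universe $U$ in the sense of [1]. We call it an *instance* of the family.¹

**Thurstonian models.** Following Thurstone [17], one may add independent noise to real scores and sort. Gumbel noise gives Plackett-Luce [18]. Azari Soufiani, Parkes and Xia [2] showed that log-concave noise gives a concave log-likelihood, and observed that their guarantee is lost when variances are fitted too. Zhao and Xia [19] studied strict concavity, and Pratt [13] treated the related case of ordinal regression. These works all start from an additive noise representation.

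**Necessary conditions.** The closest converse we know is due to Makhijani and Ugander [10]. They proved that a log-concave pair probability, with parameters of any dimension, cannot produce an intransitive cycle. Their theorem constrains the majority direction of comparisons. With stability added, ours identifies the distribution of rankings of every length. A precedent in another area is the theorem of Shalizi and Rinaldo [16] that consistency under sampling forces independence properties on exponential families. We assume no exponential form.

**The QuickSort model.** This model [1] picks a uniform pivot $v$, independently puts each other item $u$ before it with probability $\sigma(s(u)-s(v))$, and recurses. In every set containing $u$ and $v$, the probability that $u$ precedes $v$ is $\sigma(s(u)-s(v))$. The model is also *symmetric*:

$$P_n(s_1,\dots,s_n)=P_n(-s_n,\dots,-s_1).$$

Besides standard convex analysis [15], we use three facts.

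* **(P)** Integrating out some variables of a log-concave function leaves a log-concave function (Prékopa [14]).
* **(BL)** If the law of $X$ has a log-concave density with respect to the standard Gaussian measure on $\mathbb R^m$, then $\operatorname{Var}g(X)\le L^2$ for every $L$-Lipschitz $g$ (Brascamp and Lieb [5]).
* **(Q)** If $y$ is $C^1$ on an open interval and $y'>0$, then $y'$ is log-concave if and only if $y'\circ y^{-1}$ is concave (see [4]). Indeed, under either condition, the right derivative of $\log y'$ at $t$ equals that of $y'\circ y^{-1}$ at $y(t)$.

## 3 An Axiomatic Derivation of Independent Utilities

**Definition 3.1** *A ranking family is* stable *if deleting an item from a random ranking gives the family's distribution on the remaining items:*

$$\sum_{j=0}^nP_{n+1}(\theta_1,\dots,\theta_j,a,\theta_{j+1},\dots,\theta_n)=P_n(\theta_1,\dots,\theta_n).$$

This is the usual consistency requirement of random utility theory [3]. It permits dependence between items, as in the mixed logit model [11].

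**Definition 3.2** *A ranking family is* concave *if every $P_n$ is log-concave on $\Theta^n$.*

Equivalently, the log-likelihood of every data set of rankings is concave in the item parameters. Requiring only convex superlevel sets gives the same class.²

**Definition 3.3** *A ranking family is* noiseless *if there is $w\ne0$ such that $P_2(a,b)=1$ whenever $\langle w,a\rangle>\langle w,b\rangle$.*

For the rest of this section, $P$ is stable, concave and not noiseless. The set $K_n=\{P_n>0\}$ is convex. It contains the *diagonal* points $(a,\dots,a)$, where $P_n=1/n!$.

**Lemma 3.1** *Every diagonal point is an interior point of $K_n$.*

**Proof** Suppose $(a,\dots,a)$ is not interior. A supporting hyperplane gives vectors $c_1,\dots,c_n$, not all zero, with $\sum_i\langle c_i,\theta_i-a\rangle\ge0$ on $K_n$. Applying this to nearby diagonal points shows that $\sum_ic_i=0$. Hence

$$\sum_i\langle c_i,\theta_i\rangle\ge0\quad\text{on }K_n. \tag{1}$$

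The case $n=1$ is impossible, and for $n=2$, (1) says that $P$ is noiseless. Thus $P_2$ is positive near the diagonal.

Let $n\ge3$. Choose a short vector $e$ such that the numbers $\langle c_i,e\rangle$ are not all zero and $P_2(a\pm e,a)>0$. Let $b$ be either of $a\pm e$. Some index $i$ has $\langle c_i,b-a\rangle<0$. By (1), $P_n$ vanishes when its $i$th argument is $b$ and all the others are $a$.

Rank one item of parameter $b$ together with $N>2n$ items of parameter $a$, and let $Y$ count the items preceding $b$. By stability, $Y<n$ or $Y>N-n$ almost surely, since otherwise some subset displays a ranking of probability zero. Also $\mathbb E[1-Y/N]=P_2(b,a)$. Therefore $\Pr[Y<n]\to P_2(b,a)$ as $N\to\infty$.

Now keep $m$ of the $N$ items, chosen uniformly. If $Y<n$, then $b$ precedes all of them with probability at least $1-mn/N$. Letting $N\to\infty$ gives $m!\,P_{m+1}(b,a,\dots,a)\ge P_2(b,a)$. Log-concavity in the first argument yields

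$$\frac1{m+1}=m!\,P_{m+1}(a,\dots,a)\ge\sqrt{P_2(a+e,a)\,P_2(a-e,a)},$$

which fails for large $m$. ∎

A log-concave function is continuous away from the boundary of its support. So $P_n$ is Lebesgue measurable, and by Lemma 3.1 it is continuous at each diagonal point.

The next proof borrows the encoding of a long permutation by a measure from [7], and the expression of a distance between distributions through ordering probabilities from [8].

**Lemma 3.2** *There are continuous distribution functions $F_\theta$ on $[0,1]$, depending continuously on $\theta$ in the supremum norm, such that*

$$P_k(\theta_1,\dots,\theta_k)=\Pr[T_1<\dots<T_k] \tag{2}$$

*for all $k$ and all parameters, where the $T_i\sim F_{\theta_i}$ are independent.*

**Proof** Let $\rho$ be the standard Gaussian measure conditioned on $\Theta$. Draw $n$ parameters independently from $\rho$ and rank the items using $P_n$. Let $X=(X_1,\dots,X_n)$ list the parameters in rank order. Its law is $n!\,P_n\,d\rho^{\otimes n}$, so (BL) applies. Define

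$$M_n=\frac1n\sum_{i=1}^n\delta_{(X_i,\,i/n)} .$$

If $\psi$ is bounded and $L$-Lipschitz on $\mathbb R^d\times[0,1]$, then $\int\psi\,dM_n$ is an $L/\sqrt n$-Lipschitz function of $X$. Hence

$$\operatorname{Var}\int\psi\,dM_n\le L^2/n. \tag{3}$$

The marginals of $\mathbb EM_n$ are $\rho$ and the uniform distribution on $\{1/n,\dots,1\}$. By tightness, a subsequence converges weakly to a measure $M$ whose marginals are $\rho$ and Lebesgue measure. Thin the subsequence so that $\sum1/n<\infty$. Applying (3) to a countable convergence-determining set of functions $\psi$ shows that $M_n\to M$ weakly, almost surely, along it. In particular, the limit is not random.

By stability, for every bounded continuous $h$,

$$\mathbb E\int h(\theta_1,\dots,\theta_k)\mathbf 1[t_1<\dots<t_k]\,dM_n^{\otimes k}=\frac{n(n-1)\cdots(n-k+1)}{n^k}\int hP_k\,d\rho^{\otimes k}.$$

Ties $t_i=t_j$ have $M^{\otimes k}$-measure zero, so we may pass to the limit:

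$$\int h\,\mathbf 1[t_1<\dots<t_k]\,dM^{\otimes k}=\int hP_k\,d\rho^{\otimes k}. \tag{4}$$

This equality of measures extends to bounded Borel $h$.

For a ball $B\subseteq\Theta$, put $F_B(x)=M(B\times[0,x])/\rho(B)$. This is a continuous distribution function. By (4), the probability that independent variables with laws $F_{B_1},\dots,F_{B_k}$ are increasing equals the $\rho^{\otimes k}$-average of $P_k$ over $B_1\times\dots\times B_k$.

We now shrink the balls. Any two continuous distribution functions satisfy

$$\tfrac13\|F-G\|_\infty^3\le\int(F-G)^2dF=\int F^2dF-2\int FG\,dF+\int G^2dF. \tag{5}$$

To see the inequality, fix $x_0$ and integrate only over those $x$ for which $F(x)$ lies strictly between $F(x_0)$ and $G(x_0)$. On that set, $|F(x)-G(x)|\ge|F(x)-G(x_0)|$.

Take $F=F_B$ and $G=F_{B'}$. Each of the three integrals on the right of (5) is the probability that a specified one of three independent variables is the largest. Each is therefore a sum of two averages of $P_3$. If $B$ and $B'$ lie in a shrinking neighborhood of $a$, continuity of $P_3$ at $(a,a,a)$ makes each integral tend to $1/3$, uniformly over such balls. Thus $\|F_B-F_{B'}\|_\infty\to0$. It follows that $F_B$ converges uniformly to a continuous distribution function $F_a$ as $B$ shrinks to $a$. The same estimate shows that $a\mapsto F_a$ is continuous.

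Let $R_k$ denote the right side of (2). Changing one distribution function by $\delta$ in the supremum norm changes this probability by at most $2\delta$, since the event confines each variable to an interval given the others. So $R_k$ is continuous and is the limit of the ball averages of $P_k$. Hence $R_k=P_k$ off $\partial K_k$.

Every point of $\partial K_k\cap\Theta^k$ is a limit of points outside the closure of the convex set $K_k$, so $R_k=0$ there. We conclude that $R_k\le P_k$ everywhere. Both functions sum to one over the permutations of their arguments, so they are equal. ∎

## 4 The Concave Ranking Models

Lemma 3.2 still allows $\theta$ to control the entire shape of a distribution. We now show that it can control only a location.

**Theorem 4.1** *Let $P$ be a stable concave ranking family on $\Theta$. Then either $P$ is noiseless, or there are $w\in\mathbb R^d$ and a log-concave density $f$ on $\mathbb R$ such that, for all $n$ and all parameters,*

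$$P_n(\theta_1,\dots,\theta_n)=\Pr\big[\langle w,\theta_1\rangle+\varepsilon_1>\dots>\langle w,\theta_n\rangle+\varepsilon_n\big], \tag{6}$$

*where the $\varepsilon_i$ are i.i.d. with density $f$. Conversely, every family of the form (6) is stable, concave and not noiseless.*

**Proof (of Theorem 4.1):** We begin with the known converse [2]. Stability is clear. The probability in (6) is the integral over $z$ of $\mathbf 1[z_1>\dots>z_n]\prod_if(z_i-\langle w,\theta_i\rangle)$, so (P) gives concavity. Since $P_2$ is continuous and equals $1/2$ on the diagonal, the family is not noiseless.

Now suppose $P$ is stable, concave and not noiseless. Take $F_\theta$ from Lemma 3.2 and write $\mu_\theta[x,x']=F_\theta(x')-F_\theta(x)$.

**Step 1: Ranking large blocks.** Fix positive numbers $\lambda_1,\dots,\lambda_r$ with sum one, and define

$$\Psi(\theta_1,\dots,\theta_r)=\max_{0=x_0\le x_1\le\dots\le x_r=1}\ \prod_{j=1}^r\mu_{\theta_j}[x_{j-1},x_j]^{\lambda_j}.$$

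We claim that $\Psi$ is log-concave. Divide $n$ items into blocks of sizes $n_j$, with $n_j/n\to\lambda_j$, and give block $j$ the parameter $\theta_j$. Let $A_n$ be the probability that each block entirely precedes the next. This is $\prod_jn_j!$ times a value of $P_n$, so it is log-concave in $(\theta_1,\dots,\theta_r)$. Moreover,

$$\max_x\prod_j\mu_{\theta_j}[x_{j-1},x_j]^{n_j}\ \le\ A_n\ \le\ n^{r-1}\max_x\prod_j\mu_{\theta_j}[x_{j-1},x_j]^{n_j-1}.$$

The lower bound follows from (2). For the upper bound, sum over the choices of the last item in each of the first $r-1$ blocks, and condition on their values $x_1,\dots,x_{r-1}$. For each $\eta\in(0,1)$ we eventually have $n_j-1\ge(1-\eta)\lambda_jn$, and then the upper bound is at most $n^{r-1}\Psi^{(1-\eta)n}$. Hence $A_n^{1/n}\to\Psi$ pointwise, which proves the claim.

On the diagonal, $\Psi=\prod_j\lambda_j^{\lambda_j}$, by the weighted arithmetic-geometric mean inequality and the continuity of $F_a$. Near the diagonal $\Psi$ is positive. Thus $\log\Psi$ has a supergradient $(c_1,\dots,c_r)$ at a diagonal point, and constancy along the diagonal forces $\sum_jc_j=0$. We obtain

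$$\sum_j\lambda_j\log\frac{\mu_{\theta_j}[x_{j-1},x_j]}{\lambda_j}\le\sum_j\langle c_j,\theta_j\rangle \tag{7}$$

for all parameters and all cut points. The important feature is that *the vectors $c_j$ depend only on $\lambda$*.

We use two cases. For $r=2$ and $\lambda=(q,1-q)$, write $I(q)=c_1$. Then for all $a,b\in\Theta$, all $x$ and all $q\in(0,1)$,

$$q\log\frac{F_b(x)}q+(1-q)\log\frac{1-F_a(x)}{1-q}\le\langle I(q),b-a\rangle. \tag{8}$$

For $r=3$, suppose $0<F_a(x)<F_a(x')<1$. Let $\lambda$ consist of the three $\mu_a$-masses cut out by $x$ and $x'$, and take the parameters $(a,b,a)$. Then

$$\log\mu_b[x,x']\le\log\mu_a[x,x']+\langle c_2,b-a\rangle/\lambda_2\quad\text{for all }b. \tag{9}$$

**Step 2: A differential equation.** Let $D_x=\{\theta:0<F_\theta(x)<1\}$, an open set. Take $a\in D_x$ and $q=F_a(x)$. Applying (8) as written, and again with $a$ and $b$ exchanged, gives

$$1-(1-q)\exp\Big(-\frac{\langle I(q),b-a\rangle}{1-q}\Big)\le F_b(x)\le q\exp\Big(\frac{\langle I(q),b-a\rangle}q\Big). \tag{10}$$

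Both bounds equal $q+\langle I(q),b-a\rangle+O(\|b-a\|^2)$. Therefore $F_\theta(x)$ is differentiable in $\theta$ on $D_x$, and

$$\nabla_\theta F_\theta(x)=I(F_\theta(x)). \tag{11}$$

The set $D_x$ is convex. Indeed, let $y(t)$, $0\le t\le1$, be the value of $F_\theta(x)$ along a segment with endpoints in $D_x$. Suppose $y$ first leaves $(0,1)$ at $t_0$, with $y(t_0)=0$. By the mean value theorem, some $t<t_0$ has $y(t)<y(1)$ and $y'(t)\le0$. The upper bound in (10), based at this point, gives $y(1)\le y(t)$, a contradiction. If $y(t_0)=1$, the lower bound gives a contradiction in the same way.

By (10), $\log F_\theta(x)$ lies below all its tangent planes, so it is concave on $D_x$. A differentiable concave function is $C^1$. Hence $F_\theta(x)$ is $C^1$ in $\theta$ on $D_x$.

**Step 3: The local form of $I$.** Suppose $I(q)\ne0$. Fix $a\in\Theta$, choose $x$ with $F_a(x)=q$, and put

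$$e=I(q)/\|I(q)\|,\qquad y(t)=F_{a+te}(x).$$

Then $y$ is $C^1$ near zero and $y'(0)>0$, so $y$ is locally invertible. By (11), $I(y(t))$ is continuous in $t$. Hence there is an open interval $J\ni q$ on which $I$ is continuous and $\varphi=\langle I,e\rangle$ is positive.

Let $H$ be an antiderivative of $1/\varphi$ on $J$. By continuity in the supremum norm, there is $\delta>0$ such that $F_\theta(x')\in J$ whenever $\|\theta-a\|<2\delta$ and $|F_a(x')-q|<\delta$. For such $x'$, and for $\|v\|,|t|<\delta$, integrating (11) gives

$$H\big(F_{a+v+te}(x')\big)=H\big(F_{a+v}(x')\big)+t. \tag{12}$$

First take $x'=x$ and $v\perp e$. By (10), $F_{a+v}(x)=q$. Then (12) gives $F_{a+v+te}(x)=y(t)$. Differentiating in $v$ shows that $I(y(t))$ is parallel to $e$. So $I=\varphi e$ near $q$.

Next take $v=0$ and a small $h>0$, and choose $x'$ with $F_a(x')=y(h)$. Then (12) gives

$$\mu_{a+te}[x,x']=y(t+h)-y(t)\qquad(|t|<\delta/2).$$

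By (9), the logarithm of this function has a supporting line at every $t$, so it is concave. Dividing by $h$ and letting $h\to0$ shows that $y'$ is log-concave. By (Q), $\varphi=y'\circ y^{-1}$ is concave near $q$.

Thus $\{q\in(0,1):I(q)\ne0\}$ is open. On each of its components $(\alpha,\beta)$ we have $I=\varphi w$, with $w$ a fixed unit vector and $\varphi$ positive and concave.

**Step 4: Every component is all of $(0,1)$.** Concavity gives $\kappa>0$ such that $\varphi(p)\ge\kappa\min(p-\alpha,\beta-p)$ on $(\alpha,\beta)$. Fix $a$ and $\tau>0$ with $a\pm\tau w\in\Theta$.

Suppose $\alpha>0$, so that $I(\alpha)=0$. For small $\delta>0$ choose $x$ with $F_a(x)=\alpha+\delta$, and let $z(t)=F_{a-tw}(x)-\alpha$ for $0\le t\le\tau$. This function never vanishes, because otherwise (10) would make $F_\theta(x)$ identically $\alpha$. By (11), $z'\le-\kappa z$, so $z(\tau)\le\delta e^{-\kappa\tau}$. Apply (8) with $q=\alpha$, using $a$ in the first term and $a-\tau w$ in the second:

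$$0\ \ge\ \alpha\log\Big(1+\frac\delta\alpha\Big)+(1-\alpha)\log\Big(1-\frac{\delta e^{-\kappa\tau}}{1-\alpha}\Big)=\delta(1-e^{-\kappa\tau})+O(\delta^2).$$

This is false for small $\delta$, so $\alpha=0$.

If $\beta<1$, choose $x$ with $F_a(x)=\beta-\delta$. The same argument gives $F_{a+\tau w}(x)\ge\beta-\delta e^{-\kappa\tau}$. Now (8), with $q=\beta$ and $b=a+\tau w$, again gives $0\ge\delta(1-e^{-\kappa\tau})+O(\delta^2)$. So $\beta=1$.

Consequently $I=\varphi w$ on all of $(0,1)$, with $\varphi$ positive and concave. If $I$ vanishes identically, this holds with $w=0$ and $\varphi=1$.

**Step 5: The utility scale.** Let $Q(q)=\int_{1/2}^qdp/\varphi(p)$. By (11), the function $Q(F_\theta(x))-\langle w,\theta\rangle$ has zero gradient on the convex set $D_x$. When $D_x$ is nonempty, call its constant value $g(x)$.

The domain of $g$ is the union of the open intervals $\{x:0<F_\theta(x)<1\}$, and $g$ is nondecreasing on each of them. This union is an interval. Otherwise, at a separating point $x$, the continuous function $\theta\mapsto F_\theta(x)$ would take exactly the two values $0$ and $1$. Hence $g$ is nondecreasing on its whole domain.

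For the variables $T_i$ in (2), we have almost surely

$$-g(T_i)=\langle w,\theta_i\rangle+\varepsilon_i,\qquad\varepsilon_i=-Q\big(F_{\theta_i}(T_i)\big).$$

The variables $F_{\theta_i}(T_i)$ are independent and uniform, so the $\varepsilon_i$ are i.i.d., with a law that does not depend on the parameters. On the interval $Q((0,1))$, the distribution function of $-\varepsilon_i$ is $y=Q^{-1}$, and $y'\circ y^{-1}=\varphi$. By (Q), its density is log-concave. In particular, the values $-g(T_i)$ are almost surely distinct. Sorting them downward is therefore the same as sorting the $T_i$ upward, which proves (6). ∎

## 5 Comparison of Models

Concavity depends on the choice of coordinates. One might hope to repair a nonconcave model by finding better ones, or by embedding it in a larger family. Theorem 4.1 decides when this is possible.

**Corollary 5.1** *Suppose all pair probabilities of a ranking model for $U$ lie in $(0,1)$. The model is an instance of some stable concave family, of any finite dimension, if and only if it sorts by $s(v)+\varepsilon_v$ for some $s:U\to\mathbb R$ and i.i.d. noise with a log-concave density.*

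**Proof** By Theorem 4.1, only instances of noiseless families need attention. In that case all the parameters $\theta(v)$ lie in one hyperplane orthogonal to $w$. The restriction of the family to this hyperplane is stable and concave, so we may induct on $d$. In dimension zero the ranking is uniform, which corresponds to constant scores. ∎

In such a model, the rankings of disjoint sets are independent. Now consider mixed logit [11] with a random coefficient vector $\xi$. Two disjoint comparisons with the same feature difference $x$ have covariance $\operatorname{Var}\sigma(\langle\xi,x\rangle)$. Whenever this is positive, even that single distribution on four items belongs to no stable concave family.

The same holds for three independent Gaussian utilities with (mean, variance) equal to $(0,1)$, $(0,4)$ and $(1,1)$. The first two are evenly matched and would need equal scores, yet they compare differently with the third.

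**Symmetry.** By [1, Lemma 3.1], Ailon's pivot condition amounts to logistic pair probabilities. In a model with scores, let $W(x)$ be the probability that an item comes first among three when its score is $x$ below the common score of the other two. Let $L(x)$ be the probability that it comes last when its score is $x$ above theirs. Symmetry requires $W=L$.

**Theorem 5.1** *Let $P$ be stable and concave, with $P_2(a,b)=\sigma(s(a)-s(b))$ for an unbounded function $s:\Theta\to\mathbb R$. Then $P$ depends only on score differences. There are $c,C,\delta>0$ such that, after possibly exchanging $W$ and $L$,*

$$W(x)\ge c\,e^{-x}\quad\text{and}\quad L(x)\le Ce^{-(1+\delta)x}\qquad\text{for all }x\ge0.$$

*In particular, no stable concave family on $\mathbb R$ with $P_2(a,b)=\sigma(a-b)$ is symmetric.*

**Proof** The family is not noiseless, so (6) holds, with $w\ne0$. Let $\ell$ be the length of the interval $\langle w,\Theta\rangle$, and let $u(x)$ be the logit of $\Pr[\varepsilon_1-\varepsilon_2<x]$. The form of $P_2$ implies $u(x+y)=u(x)+u(y)$ for $x,y\ge0$ with $x+y<\ell$. By continuity, $u$ is linear on $[0,\ell)$. Since $s$ is unbounded, the slope is positive and $\ell=\infty$. After rescaling $w$ and the noise together, $s=\langle w,\cdot\rangle$ up to a constant, and $\varepsilon_1-\varepsilon_2$ is standard logistic.

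Put $\Lambda(t)=\mathbb Ee^{t\varepsilon_1}$. Then

$$\Lambda(t)\Lambda(-t)=\frac{\pi t}{\sin\pi t}\quad(0<|t|<1),\qquad\Lambda(1)\Lambda(-1)=\infty. \tag{13}$$

Reflecting the noise exchanges $W$ and $L$, so we may assume $\Lambda(1)=\infty$.

A log-concave function that strictly decreases somewhere decays at least exponentially from there on. Since $e^zf(z)$ is not integrable at $+\infty$, it must be nondecreasing. Thus $f(z)\ge c_1e^{-z}$ for all $z\ge z_0$, for some $c_1>0$ and some $z_0$ with $\Pr[\varepsilon_1<z_0]>0$. This gives

$$W(x)\ge\Pr[\varepsilon_1<z_0]^2\,\Pr[\varepsilon_1>z_0+x]\ge c\,e^{-x}.$$

It also gives $\Lambda(t)\ge c_2/(1-t)$ for $0<t<1$. By (13), $\Lambda(-t)$ stays bounded as $t\uparrow1$, so $\Lambda(-1)<\infty$ by Fatou's lemma. The function $e^{-z}f(z)$ is then integrable and log-concave, so it decays exponentially. Hence $\Lambda(-1-\delta)<\infty$ for some $\delta\in(0,1)$. By Markov's inequality,

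$$L(x)\le\Pr\Big[\frac{\varepsilon_2+\varepsilon_3}2-\varepsilon_1>x\Big]\le\Lambda\Big(\frac{1+\delta}2\Big)^2\Lambda(-1-\delta)\,e^{-(1+\delta)x}.\qquad∎$$

The asymmetry of Plackett-Luce is usually attributed to its repeated choice of winners. Theorem 5.1 shows that stability, concavity and logistic comparisons already force an asymmetry, however the ranking is generated.

**Lists of bounded length.** Both theorems have finite versions.

**Corollary 5.2** *(i) Fix a continuous function $p$ on $\Theta^2$, an integer $k$, a compact set $C\subset\Theta$ and $\eta>0$. There is $N$ with the following property. Whenever $P_1,\dots,P_N$ are stable and concave and $P_2=p$, some family $P^*$ of the form (6) satisfies $|P_k-P_k^*|\le\eta$ on $C^k$.*

*(ii) There is $N_0$ such that no $P_1,\dots,P_{N_0}$ on $\mathbb R$ with $P_2(a,b)=\sigma(a-b)$ are stable, concave and symmetric.*

**Proof** Suppose there are counterexamples $P^{(N)}$ for all large $N$. Take their pointwise limit $P^*$ along a nonprincipal ultrafilter. Stability, concavity, symmetry and the pair probabilities all pass to the limit. In case (ii), this contradicts Theorem 5.1.

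In case (i), continuity of $p$ excludes the noiseless case, so $P^*$ has the form (6). Cover $C^k$ by finitely many simplices in $\Theta^k$, on each of which $P_k^*$ varies by at most $\eta'=\eta/(2\cdot k!)$. For some $N$, the function $P_k^{(N)}$ is within $\eta'$ of $P_k^*$ at all the vertices. A log-concave function on a simplex is at least its smallest vertex value, so $P_k^{(N)}\ge P_k^*-2\eta'$ on $C^k$. Both functions sum to one over permutations, so they differ by at most $\eta$, a contradiction. ∎

This argument gives no explicit value for $N$ or $N_0$. The approximation in (i) reflects the fact that no fixed length forces (6) exactly. On $\Theta=(-1,1)$, take the equal mixture of the Plackett-Luce families with scores $(1\pm\delta)\theta$. It is stable, correlated and invariant under a common shift of the parameters. The Hessian of the Plackett-Luce log-likelihood is negative definite orthogonally to that shift, uniformly on the closed cube. So for any given $N$, the mixture is concave up to length $N$ once $\delta$ is small.

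**The role of stability.** Plackett-Luce is stable, concave and logistic. Gaussian noise gives a stable, concave and symmetric family. The equal mixture of Plackett-Luce and its mirror image, which repeatedly chooses losers with weights $e^{-s(v)}$, is stable, logistic and symmetric.

QuickSort is logistic, symmetric and pairwise stable, but it satisfies neither of our axioms. With weights $e^s$ equal to $2,1,1$, the heavy item precedes both light items with probability $504/972$. After another item of weight $2$ is added, conditioning on the first pivot gives $503/972$ for the same event. As for concavity, a triple with consecutive score differences $x,y$ has likelihood $\frac13\sigma(x)\sigma(y)(1+2\sigma(x+y))$. At $x+y=-\log3$, the second derivative of its logarithm in $x$ is $\frac1{16}-\sigma'(x)$, which is positive for large $x$.

Full stability cannot be replaced by pairwise stability in our theorems. On a set of even size, choose the top half $A$ with probability proportional to $\prod_{v\in A}e^{s(v)}$, as in Cox's conditional logistic likelihood [6]. Rank $A$ by Plackett-Luce and the bottom half by its mirror image. On sets of odd size, use Plackett-Luce.

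Every factor in this likelihood is an exponential of a linear function divided by a sum of such exponentials, so the family is concave. Given that $u$ and $v$ are in the same half, or given that they are in different halves, the odds that $u$ comes first are $e^{s(u)-s(v)}$. The family is therefore pairwise stable and logistic. Reversal combined with negation exchanges the two halves and their rules, so it is symmetric on even lengths. By Theorem 5.1 it cannot have the form (6). Thus, for lists of even length, Ailon's pairwise axioms are compatible with both symmetry and concavity. We do not know whether the same is true for odd lengths.

## Footnotes

¹ All information distinguishing one item from another is carried by $\theta$, and concavity is required in all of it. Models that are concave in the means only after item-specific variances or correlations have been fixed are not covered. Linear feature models $\theta(v)=B\phi(v)$ inherit concavity in $B$ from a concave family.

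² The likelihood of two rankings on disjoint sets is $P_n(\theta)P_n(\theta')$, which is unchanged when $\theta$ and $\theta'$ are swapped. If its superlevel sets are convex, then $P_n(\theta)P_n(\theta')\le P_n(\theta_t)P_n(\theta_{1-t})$, where $\theta_t=(1-t)\theta+t\theta'$. Hence $\log P_n$ is midpoint concave, and is bounded below on every segment whose endpoints have positive likelihood. These two properties imply concavity.
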